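\documentclass{autart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{algorithm}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sI}{\mathsf{I}}

\begin{document}

\begin{frontmatter}

\title{A data-rate theorem for distributed partial state estimation of linear state-space systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many bits per second the nodes of a sensor network must broadcast so that each of them can estimate a functional $z=Kx$ of the state of a noise-free linear time-invariant system with known input. Sensors and functional may have any dimension. We assume that some node has no sensor, or that no single sensor can tell an unstable motion from one with $z=0$. We define a polyhedron from the system matrices and prove that it contains the rate vector of every distributed partial state estimator, however the nodes interact. Conversely, let the system be jointly partially detectable and let the eigenvalues with positive real part that appear in $z$ be semisimple. Then the polyhedron is exactly the rate region for every action of the sensors on the states that do not affect $z$ and almost every action on the remaining states. In that case interaction does not lower the rates, and the regions of different eigenvalues add. Cut conditions can underestimate the total rate by a factor proportional to the number of nodes.
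\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A large plant is usually watched by many sensors, none of which sees enough to reconstruct the state. A distributed estimator lets the sensors cooperate, and it is said to achieve omniscience asymptotically if the estimate of every node converges~\cite{park}. Often only a few linear combinations of the state are wanted. Mitra and Sundaram~\cite{mitra} gave sufficient conditions for estimating such a functional over a network. Jaiswal, Berger and Tomar~\cite{jbt} proved that, on a balanced and strongly connected graph, a distributed partial state estimator exists if, and only if, the system is jointly partially detectable. The motivation for this line of work is that a functional should be cheaper to estimate than the state. However, the nodes in~\cite{jbt} exchange real-valued estimates of the whole detectable part of the state. This leaves open how much communication the functional itself requires.

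For one sensor, the answer is the data-rate theorem: the least rate is the sum of the growth exponents of the unstable modes to be tracked; see Tatikonda and Mitter~\cite{tm} and Nair and Evans~\cite{ne}. Tatikonda~\cite{tat}, Nair et al.~\cite{nec}, and Matveev and Savkin~\cite{ms} obtained rate conditions for stabilization with several sensors, under structural assumptions on the plant. Li et al.~\cite{ltk} recently derived lower bounds on weighted sum rates for multi-sensor control with a cost constraint. Csisz\'ar and Narayan~\cite{cn} found the broadcast rates at which all terminals learn the whole of a discrete source. The standard necessary conditions in such problems are \emph{cut conditions}: each group of nodes must send what the others need and cannot observe.

Recovering only a function of distributed data is a different problem, as K\"orner and Marton~\cite{km} showed. Krithivasan and Pradhan~\cite{kp} gave achievable rates for linear functions of Gaussian sources, and Ordentlich and Erez~\cite{oe} compressed correlated sources by modulo reduction. The closest results concern the repair of one symbol of a maximum distance separable code over a finite field. There, Cadambe et al.~\cite{cjmrs} approached the cut bound by interference alignment, and Con and Tamo~\cite{ct} did so with nonlinear maps for certain Reed--Solomon codes over prime fields. In those problems the cut bound is the answer. We shall see that for partial state estimation it can be wrong by an arbitrarily large factor. We know of no earlier determination of the rate region for this problem.

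We consider the linear time-invariant systems of~\cite{jbt},
\begin{subequations}\label{sys}
\begin{align}
\dot x(t)&=Ax(t)+Bu(t),\\
y_i(t)&=C_ix(t)+D_iu(t),\qquad i=1,\ldots,l,\\
z(t)&=Kx(t),
\end{align}
\end{subequations}
with $x(t)\in\R^n$, $u(t)\in\R^m$, $y_i(t)\in\R^{p_i}$ and $z(t)\in\R^r$. Node $i$ knows the matrices, $u$ and $y_i$. We allow $p_i=0$, which describes a node without a sensor, such as a controller or a fusion center. The nodes share an error-free digital broadcast channel. The contributions are as follows.
\begin{enumerate}
\item We define a polyhedron $\cP$ from $A,C_1,\ldots,C_l,K$ and prove that it contains the rate vector of every estimator that achieves omniscience (Theorem~\ref{thm:nec}). The coders may be nonlinear, time-varying and interactive, and $A$ is arbitrary. We require Assumption~\ref{ass}: some node has no sensor, or no single sensor can tell an unstable motion from one with $z=0$.
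\item We show that $\cP$ is attained without interaction, if \eqref{sys} is jointly partially detectable and the eigenvalues with positive real part that appear in $z$ are semisimple (Theorem~\ref{thm:suf}). This holds for every restriction of the $C_i$ to the unobservable subspace of $(A,K)$ and almost every extension of it. Together, the two results give the exact rate region (Theorem~\ref{thm:main}).
\item We give systems for which the least total rate exceeds the cut bound by a factor larger than $l/4$, and systems for which it is far below the rate needed for the full state.
\end{enumerate}

The proofs use several known tools. The lower bound rests on the local Brascamp--Lieb inequality~\cite{bcct}, its entropy form~\cite{cce}, and the chain of minimizers known as the Harder--Narasimhan filtration or principal partition~\cite{hn,fuji}. The coders use the monomial construction of interference alignment~\cite{cj,mot} together with modulo reduction, as in~\cite{oe,ct}. The new points are the polyhedron and the two arguments which show that these tools meet at it.

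Section~\ref{sec:pre} defines the estimators and the polyhedron. Section~\ref{sec:nec} proves the lower bound, and Section~\ref{sec:suf} constructs the estimators. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes.

Logarithms are natural, so rates are in nats per unit time. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|a\|$ for the distance from $a\in\R$ to the nearest integer, and $\{a\}$ for its fractional part. Matrices are stacked by $\col$, and $X^*$ is the dual of a space $X$. The symbols $H$, $h$ and $I$ denote entropy, differential entropy and mutual information. ``Almost every'' refers to Lebesgue measure, which is denoted by $\meas$. The constant $c$ may change from line to line.

\section{Preliminaries}\label{sec:pre}

\begin{defn}\label{def:est}
A \emph{distributed partial state estimator} for \eqref{sys} has a fixed schedule of times $0<t_1\le t_2\le\cdots\to\infty$, senders $i_k$ and finite alphabets $S_k$. At time $t_k$, node $i_k$ broadcasts a symbol $M_k\in S_k$, which is a function of $(u,y_{i_k})$ on $[0,t_k]$ and of $M_1,\ldots,M_{k-1}$. Node $i$ forms $z_i(t)$ from $(u,y_i)$ on $[0,t]$ and the symbols sent up to time $t$. For $u=0$, symbols and estimates are Borel functions of $x(0)$ and $(t,x(0))$, respectively. The rate of node $i$ is
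\[
R_i=\limsup_{t\to\infty}\frac1t\sum_{k:\ t_k\le t,\ i_k=i}\log|S_k| .
\]
The estimator \emph{achieves omniscience} if $z_i(t)-z(t)\to0$ for all $i$, $x(0)$ and $u$. It is \emph{one-way} if each symbol depends only on $u$ and the sender's output, and each estimate only on $u$ and the symbols.
\end{defn}

The \emph{rate region} $\cR$ is the closure of the set of vectors in $\R^l$ that are componentwise at least the rate vector of an estimator achieving omniscience. One-way estimators define $\cR_1\subseteq\cR$ in the same manner.

Put $\cO_K=\col(K,KA,\ldots,KA^{n-1})$, define $\cO_i$ likewise from $C_i$, and let $V=\ker\cO_K$. For an eigenvalue $\lambda$ of $A$ with $\im\lambda\ge0$, let $X_\lambda\subseteq\R^n$ be the real generalized eigenspace of $\{\lambda,\bar\lambda\}$, and let $x_\lambda$ be the component of $x$ in $X_\lambda$. Let $\nu_\lambda$ be the degree of the minimal polynomial of $A$ on $X_\lambda$, and set
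\[
V_\lambda=V\cap X_\lambda,\qquad r_\lambda=\dim X_\lambda-\dim V_\lambda,\qquad
O_{i,\lambda}=\col(C_i,\ldots,C_iA^{\nu_\lambda-1})\big|_{X_\lambda}.
\]
The growing modes that appear in $z$ are
\[
\sigma_+=\{\lambda:\ \re\lambda>0,\ \im\lambda\ge0,\ r_\lambda>0\},
\]
and we assume that this set is not empty.

System \eqref{sys} is \emph{jointly partially detectable}~\cite{jbt} if $u=0$ and $y_1=0,\ldots,y_l=0$ imply $z(t)\to0$. Since $\bigcap_i\ker\cO_i$ is $A$-invariant, this is equivalent to
\begin{equation}\label{jpd}
\textstyle\bigcap_i\ker O_{i,\lambda}\subseteq V_\lambda\qquad\text{whenever }\re\lambda\ge0 .
\end{equation}
If \eqref{jpd} fails, then $\cR=\emptyset$, because two initial states produce the same outputs while their functionals do not approach each other.

We now define the polyhedron. For $\lambda\in\sigma_+$, let
\[
\Lambda_\lambda=\Big\{(\alpha_1,\ldots,\alpha_l):\ \alpha_i\in\R^{1\times\nu_\lambda p_i},\ \sum_i\alpha_iO_{i,\lambda}v=0\text{ for all }v\in V_\lambda\Big\}.
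\]
These are the combinations of the measurements from which the unwanted states cancel. For a subspace $E$ of a space of $l$-tuples, $E_i$ denotes its projection to the $i$th entry. Note that
\begin{equation}\label{submod}
\dim(E+E')_i+\dim(E\cap E')_i\le\dim E_i+\dim E_i' .
\end{equation}

\begin{defn}\label{def:P}
Let $\cP_\lambda$ be the set of $R\in\R^l$ for which there are finitely many subspaces $E^j\subseteq\Lambda_\lambda$ and weights $\pi_j\ge0$ with $\sum_j\pi_j=1$ such that
\begin{equation}\label{poly}
\sum_j\pi_j\dim E^j\ge r_\lambda,\qquad \sum_j\pi_j\dim E^j_i\le R_i\quad(i=1,\ldots,l).
\end{equation}
Define the Minkowski sum $\cP=\sum_{\lambda\in\sigma_+}(\re\lambda)\,\cP_\lambda$.
\end{defn}

Only finitely many integer vectors $(\dim E,\dim E_1,\ldots,\dim E_l)$ occur, so $\cP$ is a polyhedron. Under \eqref{jpd}, every functional on $X_\lambda$ that vanishes on $V_\lambda$ equals $\sum_i\alpha_iO_{i,\lambda}$ for some $\alpha\in\Lambda_\lambda$. Hence $\dim\Lambda_\lambda\ge r_\lambda$ and $\cP\ne\emptyset$.

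\begin{assum}\label{ass}
Either $p_k=0$ for some node $k$, or $O_{i,\lambda}V_\lambda=\R^{\nu_\lambda p_i}$ for all $i$ and all $\lambda\in\sigma_+$.
\end{assum}

The second alternative says that any reading of one sensor in a mode $\lambda\in\sigma_+$ can be produced by a motion with $z=0$. Some such condition is needed for a lower bound, since nodes that all measure $z$ need not communicate.

The sensor matrices that agree with $C_i$ on $V$ are exactly
\begin{equation}\label{pert}
C_i^G=C_i+G_i\cO_K,\qquad G=(G_1,\ldots,G_l),\quad G_i\in\R^{p_i\times nr}.
\end{equation}
We mark the objects belonging to these sensors by a superscript $G$. As $V$ is $A$-invariant, the spaces $\Lambda_\lambda$, the polyhedron $\cP$ and Assumption~\ref{ass} do not depend on $G$.

We conclude this section with the analytic tool for the lower bound.

\begin{prop}[{\cite[Thm.~2.2]{bcct}}]\label{prop:bl}
Let $L_j:\R^d\to\R^{d_j}$ be finitely many linear surjections, with $d,d_j\ge1$, and let $w_j\in(0,1]$. Suppose that $\codim S\ge\sum_jw_j\codim L_jS$ for every subspace $S\subseteq\R^d$. Then there is $c<\infty$ such that $\int_{|\xi|\le1}\prod_jf_j(L_j\xi)^{w_j}\,d\xi\le c$ for all probability densities $f_j$ on $\R^{d_j}$.
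\end{prop}

Let $x$ be a standard Gaussian vector in a Euclidean space $X$, and let $M$ be a finite-valued Borel function of $x$. For a subspace $W\subseteq X^*$, write $Wx$ for the values at $x$ of a basis of $W$, and put $\sI(W)=I(M;Wx)$.

\begin{lem}\label{lem:bl}
Let $W_0\subseteq W_j\subseteq W\subseteq X^*$ and $w_j\in[0,1]$ for $j=1,\ldots,k$. Suppose that
\[
\dim\big((F_1+\cdots+F_k)/W_0\big)\ge\sum_jw_j\dim(F_j/W_0)
\]
for all subspaces with $W_0\subseteq F_j\subseteq W_j$. Then, with $c$ independent of $M$,
\[
\sI(W)-\sI(W_0)\ge\sum_jw_j\big(\sI(W_j)-\sI(W_0)\big)-c .
\]
In particular, any two subspaces satisfy
\begin{equation}\label{supmod}
\sI(W_1+W_2)+\sI(W_1\cap W_2)\ge\sI(W_1)+\sI(W_2)-c .
\end{equation}
\end{lem}

\begin{pf}
Discard the indices with $w_j=0$ or $W_j=W_0$; if none remains, the claim is trivial. Let $\xi\in\R^d$ collect the values at $x$ of an orthonormal basis of $W\cap W_0^\perp$. Then $\xi$ is standard Gaussian and independent of $W_0x$. The values of a basis of $W_j\cap W_0^\perp$ are $L_j\xi$, with $L_j$ surjective. For $S\subseteq\R^d$, $\codim L_jS$ is the dimension of the intersection of $S^\perp$ with the row space of $L_j$. These intersections lie in $S^\perp$, so the hypothesis of Proposition~\ref{prop:bl} holds. Its conclusion holds on every unit ball, by translation. Summing over a lattice of balls gives
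\[
\int e^{-|\xi|^2}\prod_jf_j(L_j\xi)^{w_j}\,d\xi\le e^c .
\]
Let $g$ and $f_j$ be the conditional densities of $\xi$ and $L_j\xi$ given $(M,W_0x)$. They are almost surely bounded by multiples of Gaussian densities, so their entropies are finite. By Jensen's inequality,
\[
h(g)-\sum_jw_jh(f_j)-\int|\xi|^2g=\int g\log\frac{e^{-|\xi|^2}\prod_jf_j(L_j\xi)^{w_j}}{g}\le c .
\]
Averaging yields $h(\xi|M,W_0x)\le\sum_jw_jh(L_j\xi|M,W_0x)+c+d$. This is the claim, because $\sI(W)-\sI(W_0)=h(\xi)-h(\xi|M,W_0x)$, and similarly for $W_j$. For \eqref{supmod}, take $W_0=W_1\cap W_2$ and $w_1=w_2=1$.
\end{pf}

\section{Necessary rates for distributed partial state estimation}\label{sec:nec}

In this section, \eqref{sys} is jointly partially detectable. Let $X=\bigoplus_{\lambda\in\sigma_+}X_\lambda$, so that $X^*=\bigoplus X_\lambda^*$. Let $\cC_i\subseteq X^*$ be spanned by the rows of the maps $O_{i,\lambda}$, and let $\cK\subseteq X^*$ be the annihilator of $V\cap X$. For $u=0$ and $x(0)=x\in X$, the output $y_i$ is determined by $\cC_ix$. Put
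\[
\beta(\varphi_1,\ldots,\varphi_l)=\varphi_1+\cdots+\varphi_l,\qquad
\Gamma=\{\varphi\in\cC_1\times\cdots\times\cC_l:\ \beta(\varphi)\in\cK\}.
\]
By \eqref{jpd}, $\beta(\Gamma)=\cK$. A subspace of $X^*$ or $(X^*)^l$ is \emph{graded} if it is the direct sum of its intersections with the spaces $X_\lambda^*$ or $(X_\lambda^*)^l$. We mark these components by a subscript $\lambda$. The spaces $\cC_i$, $\cK$ and $\Gamma$ are graded. Linear right inverses of the maps $\alpha_i\mapsto\alpha_iO_{i,\lambda}$ embed $\Gamma_\lambda$ into $\Lambda_\lambda$, preserving $\dim E$ and all $\dim E_i$. So subspaces of $\Gamma_\lambda$ may be used in \eqref{poly}.

Fix weights $\mu_i$, with $\mu_i>0$ if $p_i>0$ and $\mu_i=0$ if $p_i=0$, and let $f(E)=\sum_i\mu_i\dim E_i$. First, we split $\Gamma$ into layers of increasing cost per dimension.

\begin{lem}\label{lem:chain}
There are graded subspaces $0=E^0\subsetneq\cdots\subsetneq E^s=\Gamma$ and numbers $0<\tau_1\le\cdots\le\tau_s$ with the following property. The spaces $E^{j-1}$ and $E^j$ differ in only one component $\lambda$, and both minimize $f(E)-\tau_j\dim E$ among the graded subspaces of $\Gamma$.
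\end{lem}

\begin{pf}
Put $g_\tau(E)=f(E)-\tau\dim E$ and $\tau_0=0$. Suppose that $E^{j-1}\ne\Gamma$ minimizes $g_{\tau_{j-1}}$, which is true for $j=1$. Let $\tau_j$ be the least value of
\[
\frac{f(E)-f(E^{j-1})}{\dim E-\dim E^{j-1}}
\]
over graded $E$ with $E^{j-1}\subsetneq E\subseteq\Gamma$. Then $\tau_j\ge\tau_{j-1}$ and $\tau_1>0$. Numerator and denominator are sums over $\lambda$, so the minimum is attained at some $E^j$ that differs from $E^{j-1}$ in one component. The inequality $g_{\tau_j}(E)\ge g_{\tau_j}(E^{j-1})=g_{\tau_j}(E^j)$ holds for graded $E\supseteq E^{j-1}$ by construction. It holds for graded $E\subseteq E^{j-1}$ because $\tau_j\ge\tau_{j-1}$. For any graded $E$, \eqref{submod} now gives
\[
g_{\tau_j}(E)\ge g_{\tau_j}(E+E^{j-1})+g_{\tau_j}(E\cap E^{j-1})-g_{\tau_j}(E^{j-1})\ge g_{\tau_j}(E^{j-1}).
\]
\end{pf}

Set $F_i^j=E_i^j$ for $0\le j\le s$. Add a last layer by $F_i^{s+1}=\cC_i$, $E^{s+1}=\Gamma$ and $\tau_{s+1}=\tau_s$. Define
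\[
W^j=\sum_iF_i^j,\qquad Z^j=\beta(E^j),\qquad U^j=W^{j-1}+Z^j,\qquad a_{ij}=\max\{\tau_j-\mu_i,0\}.
\]

\begin{lem}\label{lem:layers}
The following statements hold for $1\le j\le s+1$.
\begin{enumerate}
\item[(a)] $\cK\cap W^k=Z^k$ for $0\le k\le s+1$.
\item[(b)] If $a_{ij}>0$, then $\cC_i\cap(W^k+\cK)=F_i^k$ for all $k\ge j-1$.
\item[(c)] If $F_i^{j-1}\subseteq F_i\subseteq F_i^j$ for all $i$, then
\[
\tau_j\dim\Big(\big(U^j+\textstyle\sum_iF_i\big)/U^j\Big)\ge\sum_ia_{ij}\dim(F_i/F_i^{j-1}).
\]
\item[(d)] Under Assumption~\ref{ass}, $\sum_ia_{i1}\ge\tau_1$.
\end{enumerate}
\end{lem}

\begin{pf}
(a) For $1\le k\le s$, the graded space $\Gamma\cap\prod_iF_i^k$ contains $E^k$ and has the same value of $f$. As $E^k$ is a minimizer and $\tau_k>0$,
\begin{equation}\label{sat}
\textstyle\Gamma\cap\prod_iF_i^k=E^k .
\end{equation}
This is trivial for $k=0$ and $k=s+1$. Applying $\beta$ gives (a).

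(b) The case $k=s+1$ is trivial. Let $k\le s$, and suppose that (b) fails. Both sides are graded, so some $\varphi\in\cC_{i,\lambda}\setminus F_i^k$ equals $\psi+\sum_{i'}\varphi_{i'}$ with $\psi\in\cK_\lambda$ and $\varphi_{i'}\in F^k_{i',\lambda}$. Subtract $\varphi$ from the $i$th entry of $(\varphi_1,\ldots,\varphi_l)$. The result lies in $\Gamma_\lambda$. Adding it to $E^k$ raises the dimension by one and $f$ by $\mu_i<\tau_j\le\tau_{k+1}$. This is impossible, since $E^k$ is a minimizer for $\tau_{k+1}$.

(c) We may take $F_i=F_i^{j-1}$ whenever $a_{ij}=0$. Put $\delta_i=\dim(F_i/F_i^{j-1})$ and $E=\Gamma\cap\prod_iF_i$. By \eqref{sat}, $E^{j-1}\subseteq E\subseteq E^j$. Hence $E$ is graded, and
\[
\tau_j\dim(E/E^{j-1})\le f(E)-f(E^{j-1})\le\sum_i\mu_i\delta_i .
\]
The kernel of the summation map $\prod_iF_i\to X^*/\cK$ is $E$, and its kernel on $\prod_iF_i^{j-1}$ is $E^{j-1}$. Therefore
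\[
\dim\frac{\cK+\sum_iF_i}{\cK+W^{j-1}}=\sum_i\delta_i-\dim(E/E^{j-1})\ge\frac1{\tau_j}\sum_ia_{ij}\delta_i .
\]
Since $U^j\subseteq\cK+W^{j-1}$, the quotient in (c) maps onto this one.

(d) If $p_k=0$, then $a_{k1}=\tau_1$. Otherwise Assumption~\ref{ass} gives $\cC_i\cap\cK=0$ for all $i$. Let $d=\dim((W^1+\cK)/\cK)=\sum_i\dim E^1_i-\dim E^1$. Then $\dim E_i^1\le d$ for all $i$, and so $d>0$. From $f(E^1)=\tau_1\dim E^1$ we get
\[
\tau_1d=\sum_i(\tau_1-\mu_i)\dim E_i^1\le d\sum_ia_{i1}.
\]
\end{pf}

Next, fix an estimator with finite rate vector $R$ that achieves omniscience. Let $u=0$, let $x(0)=x$ be standard Gaussian in $X$, and let $M$ be the string of all symbols sent up to time $t$. Constants will not depend on $t$. For $W\subseteq X^*$, define
\[
H_i(W)=\sum_{k:\ t_k\le t,\ i_k=i}H(M_k\,|\,M_1,\ldots,M_{k-1},Wx).
\]
This quantity is nonincreasing in $W$, it vanishes if $W\supseteq\cC_i$, and $H_i(0)\le R_it+o(t)$. The chain rule gives $\sI(W)=H(M)-\sum_iH_i(W)$. Hence
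\begin{equation}\label{prot}
\sI(W')-\sI(W)=\sum_i\big(H_i(W)-H_i(W')\big),\qquad \sI(W+\cC_i)-\sI(W)\ge H_i(W).
\end{equation}
For a graded space $Z\subseteq\cK$, put $\chi(Z)=\sum_\lambda(\re\lambda)\dim Z_\lambda$.

\begin{lem}\label{lem:acc}
If $W$ is graded and contains some $\cC_i$, then
\[
\sI(W+\cK)-\sI(W)\ge t\big(\chi(\cK)-\chi(\cK\cap W)\big)-o(t).
\]
\end{lem}

\begin{pf}
Choose functionals, each in one of the spaces $\cK_\lambda$, that form a basis of $(W+\cK)/W$. Let $\zeta\in\R^d$ collect their values at $x$. The left side equals $h(\zeta|Wx)-h(\zeta|M,Wx)$, and the first term is a finite constant.

Let $\mathcal E_t$ be the event $\int_{t-1}^t|z_i(t')-z(t')|\,dt'\le1$. Its probability tends to one. Two initial states $x,x'$ in $\mathcal E_t$ with the same $M$ and $Wx$ give the same $z_i$ up to time $t$. Thus $\int_{t-1}^t|Ke^{At'}(x-x')|\,dt'\le2$. The seminorm $\xi\mapsto\int_{-1}^0|Ke^{At'}\xi|\,dt'$ has kernel $V$, so $e^{At}(x-x')$ is within a bounded distance of $V$. For each chosen $\varphi\in\cK_\lambda$, the functional $\varphi\circ e^{-At}$ also lies in $\cK_\lambda$, and we obtain
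\[
|\varphi(x-x')|\le c\,t^ne^{-t\re\lambda}.
\]
Hence, given $M$, $Wx$ and $\mathcal E_t$, the vector $\zeta$ lies in a box whose volume has logarithm $-t(\chi(\cK)-\chi(\cK\cap W))+O(\log t)$. Conditioning on the indicator of $\mathcal E_t$ lowers $h(\zeta|M,Wx)$ by at most $\log2$. The complement of $\mathcal E_t$ contributes at most a constant, because every density satisfies $h(g)\le\frac d2\log\pi+\int|\zeta|^2g$. The claim follows.
\end{pf}

\begin{thm}\label{thm:nec}
If system \eqref{sys} satisfies Assumption~\ref{ass}, then $\cR\subseteq\cP$.
\end{thm}

\begin{pf}
If \eqref{jpd} fails, then $\cR$ is empty. Otherwise we use the objects introduced above, and divide the proof into four steps.

\textbf{Step 1: One layer.} By Lemma~\ref{lem:layers}(d), we can choose $a'_{i1}\in[0,a_{i1}]$ with sum $\tau_1$. Pick $i_0$ with $a_{i_01}>0$. Put $a'_{i_0j}=a'_{i_01}+\tau_j-\tau_1$, put $a'_{ij}=a'_{i1}$ for $i\ne i_0$, and let $a''_{ij}=a_{ij}-a'_{ij}$. Both $a'_{ij}$ and $a''_{ij}$ are nonnegative and nondecreasing in $j$, and $\sum_ia'_{ij}=\tau_j$.

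Every subspace between $U^j$ and $U^j+F_i^j$ has the form $U^j+F_i$ with $F_i^{j-1}\subseteq F_i\subseteq F_i^j$, and its dimension modulo $U^j$ is at most $\dim(F_i/F_i^{j-1})$. So Lemma~\ref{lem:layers}(c) allows us to apply Lemma~\ref{lem:bl} with the weights $a_{ij}/\tau_j$:
\[
\tau_j\big(\sI(W^j)-\sI(U^j)\big)\ge\sum_ia_{ij}\big(\sI(U^j+F_i^j)-\sI(U^j)\big)-c .
\]
Add $\tau_j(\sI(U^j)-\sI(W^{j-1}))$ to both sides. This gives
\begin{equation}\label{layer}
\tau_j\big(\sI(W^j)-\sI(W^{j-1})\big)\ge\sum_i\big(a'_{ij}J'_{ij}+a''_{ij}J''_{ij}\big)-c,
\end{equation}
where $J'_{ij}=\sI(U^j+F_i^j)-\sI(W^{j-1})$ and $J''_{ij}=\sI(U^j+F_i^j)-\sI(U^j)$.

\textbf{Step 2: Sums over later layers.} Let $a_{ij}>0$ and $j\le k\le s+1$. Parts (a) and (b) of Lemma~\ref{lem:layers} give
\begin{align*}
U^k\cap(W^{k-1}+F_i^k)&=W^{k-1},\\
W^k\cap(W^{k-1}+\cC_i)&=W^{k-1}+F_i^k,\\
W^k\cap(W^{k-1}+\cC_i+\cK)&=U^k+F_i^k,\\
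\cK\cap(W^{j-1}+\cC_i)&=Z^{j-1}.
\end{align*}
For instance, if $\varphi\in\cC_i$, $\psi\in\cK$ and $\varphi+\psi\in W^k$, then $\varphi\in F_i^k$ by (b), and hence $\psi\in Z^k$ by (a). This proves the third identity, and the others follow in the same way. Applying \eqref{supmod} to the first three identities, we find
\begin{align*}
J''_{ik}&\ge\sI(W^{k-1}+F_i^k)-\sI(W^{k-1})-c\\
&\ge\big[\sI(W^{k-1}+\cC_i)-\sI(W^{k-1})\big]-\big[\sI(W^k+\cC_i)-\sI(W^k)\big]-c,\\
J'_{ik}&\ge\big[\sI(W^{k-1}+\cC_i+\cK)-\sI(W^{k-1})\big]-\big[\sI(W^k+\cC_i+\cK)-\sI(W^k)\big]-c .
\end{align*}
The sums over $k\ge j$ telescope. The last brackets vanish for $k=s+1$, since $W^{s+1}$ contains $\cC_i$ and $\cK$. Put
\[
\Delta_{ik}=H_i(W^{k-1})-H_i(W^k)\ge0,\qquad \chi_k=\chi(Z^k)-\chi(Z^{k-1}).
\]
Then $\sum_{k\ge j}\Delta_{ik}=H_i(W^{j-1})$ and $\sum_{k\ge j}\chi_k=\chi(\cK)-\chi(Z^{j-1})$. By \eqref{prot}, the fourth identity, and Lemma~\ref{lem:acc} with $W=W^{j-1}+\cC_i$,
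\begin{equation}\label{tails}
\sum_{k\ge j}J''_{ik}\ge\sum_{k\ge j}\Delta_{ik}-c,\qquad
\sum_{k\ge j}J'_{ik}\ge\sum_{k\ge j}(\Delta_{ik}+t\chi_k)-o(t).
\end{equation}

\textbf{Step 3: Summation.} Set $a'_{i0}=a''_{i0}=0$. Multiply the inequalities \eqref{tails} by $a''_{ij}-a''_{i,j-1}$ and $a'_{ij}-a'_{i,j-1}$, respectively. These factors are nonnegative, and they vanish unless $a_{ij}>0$. Summing over $i$ and $j$ yields
\[
\sum_{i,j}\big(a'_{ij}J'_{ij}+a''_{ij}J''_{ij}\big)\ge\sum_{i,j}a_{ij}\Delta_{ij}+t\sum_j\tau_j\chi_j-o(t).
\]
By \eqref{prot}, the left side of \eqref{layer} equals $\tau_j\sum_i\Delta_{ij}$. Since $\tau_j-a_{ij}\le\mu_i$ and $\sum_j\Delta_{ij}=H_i(0)$, we get $\sum_i\mu_iH_i(0)\ge t\sum_j\tau_j\chi_j-o(t)$. Letting $t\to\infty$ gives
\begin{equation}\label{weighted}
\sum_i\mu_iR_i\ge\sum_{\lambda\in\sigma_+}(\re\lambda)\sum_{j=1}^s\tau_j\big(\dim Z_\lambda^j-\dim Z_\lambda^{j-1}\big).
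\end{equation}

\textbf{Step 4: Comparison with $\cP$.} Fix $\lambda$, and put $d_j=\dim E^j_\lambda$ and $b_j=\min\{d_j,r_\lambda\}$. Then $\dim Z^j_\lambda\le b_j$, with equality for $j=0$ and $j=s$. As $\tau_j$ is nondecreasing, summation by parts shows that the inner sum in \eqref{weighted} is at least $\sum_j\tau_j(b_j-b_{j-1})$. Choose $k$ and $\pi\in[0,1]$ with $(1-\pi)d_{k-1}+\pi d_k=r_\lambda$. Lemma~\ref{lem:chain} gives $f(E^j_\lambda)-f(E_\lambda^{j-1})=\tau_j(d_j-d_{j-1})$ for all $j$. Therefore
\[
\sum_j\tau_j(b_j-b_{j-1})=(1-\pi)f(E_\lambda^{k-1})+\pi f(E_\lambda^k)\ge\min_{R'\in\cP_\lambda}\sum_i\mu_iR_i' .
\]
Thus $\sum_i\mu_iR_i\ge\min_{R'\in\cP}\sum_i\mu_iR'_i$ for all admissible weights. The set $\cP$ is closed and convex, lies in the nonnegative orthant, and is preserved when coordinates are increased. It constrains a coordinate with $p_i=0$ only to be nonnegative. If $R\notin\cP$, then admissible weights would separate $R$ from $\cP$ strictly. Hence $R\in\cP$.
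\end{pf}

\begin{rem}
A node may ignore any symbol. Hence Theorem~\ref{thm:nec} holds on every communication graph, if $R_i$ denotes the total rate sent by node $i$.
\end{rem}

\section{Distributed partial state estimation at the minimal rates}\label{sec:suf}

In \eqref{poly}, a subspace $E$ is credited with its full dimension. This may exceed $r_\lambda$, although the elements of $E$ yield at most $r_\lambda$ independent functionals of the state. The reason is that functionals which are dependent over $\R$ can have independent fractional parts. This section turns that observation into an estimator.

For $x\in X_\lambda$, let $|x|_\lambda$ be the distance from $x$ to $V_\lambda$.

\begin{defn}
A \emph{$\rho$-code} for $\lambda\in\sigma_+$ consists of Borel maps $Q_i$ from $\R^{\nu_\lambda p_i}$ to finite sets $S_i$, $i=1,\ldots,l$, such that all $x,x'\in X_\lambda$ satisfy
\[
Q_i(O_{i,\lambda}x)=Q_i(O_{i,\lambda}x')\ \text{ for all }i\quad\Longrightarrow\quad|x-x'|_\lambda\notin(1,\rho].
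\]
\end{defn}

No bound is placed on the component of $x-x'$ in $V_\lambda$. This matters because that component may grow exponentially and is never estimated.

\begin{lem}\label{lem:nested}
For every $R\in\cP_\lambda$, the subspaces in \eqref{poly} can be chosen nested.
\end{lem}

\begin{pf}
Among all choices satisfying \eqref{poly}, take one that maximizes $\sum_j\pi_j(\dim E^j)^2$. It exists, since only the induced distribution on a finite set of integer vectors matters. Suppose that two subspaces $E,E'$ of positive weight are not nested. Move a small equal weight from each of them to $E\cap E'$ and $E+E'$. By \eqref{submod}, this preserves \eqref{poly}, and it increases the sum, a contradiction.
\end{pf}

The next lemma is the monomial construction of~\cite{cj,mot}, in a form that needs no independence of the coefficients.

\begin{lem}\label{lem:mono}
Let $\mathcal A\subset\R$ be finite and $\eta>0$. There are nonempty finite sets $\Omega,\Omega'\subset\R$ such that $\Omega$ is linearly independent over $\mathbb Q$, $|\Omega'|\le(1+\eta)|\Omega|$, and every product $a\omega$ with $a\in\mathcal A$ and $\omega\in\Omega$ is an integer combination of $\Omega'$.
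\end{lem}

\begin{pf}
The monomials of degree at most $k$ in the elements of $\mathcal A$ generate a free abelian subgroup of $\R$. Its rank is positive and bounded by a polynomial in $k$. So, for some $k$, the rank grows by a factor of at most $1+\eta$ from $k$ to $k+1$. Let $\Omega$ and $\Omega'$ be bases of these two groups.
\end{pf}

\begin{lem}\label{lem:code}
Let $\lambda\in\sigma_+$ be a semisimple eigenvalue with $\dim\Lambda_\lambda>r_\lambda$. Let $R\in\cP_\lambda$ and $\varepsilon>0$. For almost every $G$, the sensors \eqref{pert} admit $\rho$-codes for $\lambda$ with arbitrarily large $\rho$ and $\log|S_i|\le(R_i+\varepsilon)\log\rho$ for all $i$.
\end{lem}

\begin{pf}
Write $\kappa=\dim\Lambda_\lambda$ and $O^G=\col(O^G_{1,\lambda},\ldots,O^G_{l,\lambda})$, and regard the elements of $\Lambda_\lambda$ as row vectors. It suffices to consider $G$ in a fixed ball. Fix a small $\eta>0$. Constants will not depend on the integer $N$ introduced below.

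\textbf{Step 1: A basis.} Take nested subspaces from Lemma~\ref{lem:nested}, and mix in $\Lambda_\lambda$ with a small weight. As $\kappa>r_\lambda$, we obtain $E^1\subseteq\cdots\subseteq E^s=\Lambda_\lambda$, weights $\pi_j$ with sum one, and $\gamma>0$ such that
\[
\sum_j\pi_j\dim E^j=r_\lambda+\gamma,\qquad\sum_j\pi_j\dim E_i^j\le R_i+\eta .
\]
Choose a basis $e_1,\ldots,e_\kappa$ of $\Lambda_\lambda$ such that each $E^j$ is spanned by an initial segment. Put $w_a=\sum_{j:\,e_a\in E^j}\pi_j$. Then
\begin{equation}\label{wa}
0\le w_a\le1,\qquad\sum_aw_a=r_\lambda+\gamma .
\end{equation}
Choose also a basis of each $E_i^j$. For $e_a\in E^j$, expand the $i$th block of $e_a$ in this basis. Let $\mathcal A$ be the set of all coefficients that occur, and take $\Omega,\Omega'$ from Lemma~\ref{lem:mono}.

\textbf{Step 2: The quantizers.} Let $q$ and $N$ be positive integers. Assign $\lceil\pi_jN\rceil$ numbers $\theta\in[0,1]$ to each level $j$. For $y\in\R^{\nu_\lambda p_i}$, let $Q_i(y)$ be the list of the integers
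\begin{equation}\label{quant}
\big\lfloor q\,\{\theta\,\omega'\,g\,y\}\big\rfloor ,
\end{equation}
where $j$ runs over the levels, $\theta$ over the numbers of level $j$, $\omega'$ over $\Omega'$, and $g$ over the basis of $E_i^j$.

Suppose that $x$ and $x'$ produce the same lists. Then $\|\theta\omega'gO^G_{i,\lambda}(x-x')\|\le1/q$ for all these indices. For $e_a\in E^j$, $\theta$ of level $j$ and $\omega\in\Omega$, the number $\theta\omega e_aO^G(x-x')$ is an integer combination of the numbers just bounded. The coefficients do not depend on $q$, $N$, $\theta$ or $G$. Let $\zeta$ be the orthogonal projection of $x-x'$ to $X_\lambda\cap V_\lambda^\perp$, so that $|\zeta|=|x-x'|_\lambda$. Since $e_aO^G$ vanishes on $V_\lambda$,
\begin{equation}\label{small}
\|\theta\,\omega\,e_aO^G\zeta\|\le\delta:=c_1/q,
\end{equation}
where $c_1>0$ is independent of $q$. Fix $q$ so large that $5\delta<1$ and $\log q\le(1+\eta)\log\frac1{5\delta}$. Put $\rho=(5\delta)^{-|\Omega|N}$. Then
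\begin{equation}\label{cost}
\log|S_i|\le|\Omega'|\log q\sum_j\lceil\pi_jN\rceil\dim E_i^j\le(1+\eta)^2(R_i+\eta)\log\rho+c .
\end{equation}

\textbf{Step 3: Choice of the numbers $\theta$.} Let $\cB_a$ be the set of $\xi\in\R$ such that $\|\theta\omega\xi\|\le2\delta$ for all $\omega\in\Omega$ and all $\theta$ of the levels $j$ with $e_a\in E^j$. There are at least $w_aN$ such $\theta$. As $\Omega$ is rationally independent, the Kronecker--Weyl theorem gives
\[
\meas\{\theta\in[0,1]:\ \|\theta\omega\xi\|\le2\delta\text{ for all }\omega\in\Omega\}\to(4\delta)^{|\Omega|}\quad\text{as }|\xi|\to\infty .
\]
So this measure is at most $(5\delta)^{|\Omega|}$ for $|\xi|\ge\xi_0$, with a constant $\xi_0$. Draw all $\theta$ independently and uniformly. A point with $|\xi|\ge\xi_0$ then lies in $\cB_a$ with probability at most $\rho^{-w_a}$.

Let $c_2\ge1$ satisfy $|e_aO^G\zeta|\le c_2|\zeta|$ for all $a$, all $\zeta$, and all $G$ in the ball. For $1\le b\le4c_2\rho$, the expectation of $\meas(\cB_a\cap[-b,b])$ is at most
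\[
2\xi_0+2b\rho^{-w_a}\le c\,b^{1-w_a},
\]
where we used $w_a\le1$. Divide by $b^{1-w_a}$, and sum over $a$ and over the $O(N)$ powers of two in this range. For some choice of the $\theta$, the sum is at most its expectation. We fix such a choice for each $N$. Then
\begin{equation}\label{bohr}
\meas(\cB_a\cap[-b,b])\le cN\,b^{1-w_a}\qquad\text{for all $a$ and }1\le b\le2c_2\rho .
\end{equation}

\textbf{Step 4: Almost every $G$.} Let $\zeta\in X_\lambda\cap V_\lambda^\perp$ be a unit vector. The vectors $\cO_KA^k\zeta$, $0\le k<\nu_\lambda$, are linearly independent. Otherwise $P(A)\zeta\in V_\lambda$ for a nonzero real polynomial $P$ of degree less than $\nu_\lambda$. Since $\lambda$ is semisimple, the minimal polynomial of $A$ on $X_\lambda$ is irreducible. So $P(A)$ has an inverse on $X_\lambda$ that is a polynomial in $A$, which would give $\zeta\in V_\lambda$.

By \eqref{pert}, the affine map $G\mapsto O^G\zeta$ is therefore surjective, and so is $G\mapsto(e_aO^G\zeta)_a\in\R^\kappa$. Let $G$ be uniformly distributed in the ball. By compactness of the unit sphere, the density of $(e_aO^G\zeta)_a$ is bounded uniformly over unit vectors $\zeta$. By scaling, it is at most $c|\zeta|^{-\kappa}$ for every nonzero $\zeta\in X_\lambda\cap V_\lambda^\perp$. For $1\le|\zeta|\le2\rho$, \eqref{bohr} and \eqref{wa} now give
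\begin{equation}\label{prob}
\Pr\big(e_aO^G\zeta\in\cB_a\text{ for all }a\big)\le c|\zeta|^{-\kappa}\prod_aN|\zeta|^{1-w_a}=cN^\kappa|\zeta|^{-r_\lambda-\gamma}.
\end{equation}
Fix a lattice in the $r_\lambda$-dimensional space $X_\lambda\cap V_\lambda^\perp$ whose covering radius is at most $1$ and at most $\delta/(c_2\max_{\omega\in\Omega}|\omega|)$. The sum of \eqref{prob} over the lattice points with $\rho^\eta\le|\zeta|\le2\rho$ is at most $cN^\kappa\rho^{-\eta\gamma}$. This is summable in $N$. By the Borel--Cantelli lemma, for almost every $G$ and all large $N$, none of these lattice points satisfies the condition in \eqref{prob}.

If some $\zeta$ with $2\rho^\eta\le|\zeta|\le\rho$ satisfied all the inequalities \eqref{small}, its nearest lattice point would be such a point. Hence equal lists imply $|x-x'|_\lambda\notin[2\rho^\eta,\rho]$. The maps $y\mapsto Q_i(2\rho^\eta y)$ therefore form a $(\rho^{1-\eta}/2)$-code. For sufficiently small $\eta$ and large $N$, \eqref{cost} gives the required alphabet sizes.
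\end{pf}

\begin{thm}\label{thm:suf}
Let system \eqref{sys} be jointly partially detectable, and let every $\lambda\in\sigma_+$ be a semisimple eigenvalue of $A$. Then $\cP\subseteq\cR_1^G$ for almost every $G$.
\end{thm}

\begin{pf}
The kernel of $\col(O^G_{1,\lambda},\ldots,O^G_{l,\lambda})$ meets $V_\lambda$ in a space that does not depend on $G$. Condition \eqref{jpd} says that the kernel is no larger than this space. This is a maximal-rank condition and holds at $G=0$, so it holds for almost every $G$. Fix such a $G$ for which, in addition, the conclusion of Lemma~\ref{lem:code} holds for every applicable $\lambda$, all $R$ in a countable dense subset of $\cP_\lambda$, and all rational $\varepsilon>0$. We drop the superscript $G$.

Every node can subtract the response to the known input, so let $u=0$. From $y_i$ on $[0,1]$, node $i$ obtains $\cO_ix(0)$. As $\ker\cO_i$ is $A$-invariant, this determines $O_{i,\lambda}x_\lambda(t)$ for all $\lambda$ and $t$. We estimate the terms of $z(t)=\sum_\lambda Kx_\lambda(t)$ separately.

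A node can convey a real number at any rate $R_0>0$ by sending its sign, its integer part in unary, and then its binary digits. From some finite time on, the receivers know the number with an error bound that is known to them and is $O(e^{-R_0t})$.

\textbf{Step 1: Modes outside $\sigma_+$.} Each node sends the entries of $\cO_ix(0)$ in this way, at total rate $\varepsilon$. By \eqref{jpd}, for $\re\lambda\ge0$, the class of $x_\lambda(0)$ modulo $V_\lambda$ is a linear function of these entries. So all nodes learn it with a known, exponentially decaying error bound. If $\re\lambda=0$, then $e^{At}$ grows at most polynomially on $X_\lambda$, and we obtain a convergent estimate of $Kx_\lambda(t)$. If $\re\lambda<0$ or $r_\lambda=0$, the estimate zero suffices.

\textbf{Step 2: Modes in $\sigma_+$ with $\dim\Lambda_\lambda=r_\lambda$.} Here \eqref{poly} reduces to $R_i\ge\dim(\Lambda_\lambda)_i$. Node $i$ sends the numbers $gO_{i,\lambda}x_\lambda(0)$, for $g$ in a basis of $(\Lambda_\lambda)_i$, each at rate $\re\lambda+\varepsilon$. By \eqref{jpd}, these numbers determine $x_\lambda(0)$ modulo $V_\lambda$ linearly. The resulting estimate of $Kx_\lambda(t)$ converges.

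\textbf{Step 3: Modes in $\sigma_+$ with $\dim\Lambda_\lambda>r_\lambda$.} Let $R$ lie in the dense subset of $\cP_\lambda$. Take a $\rho$-code from Lemma~\ref{lem:code}, and define $T$ by $e^{(\re\lambda+\varepsilon)T}=\rho$. Choose $\rho$ so large that $T\ge1$ and $|e^{AT}x|_\lambda\le\frac\rho4|x|_\lambda$ on $X_\lambda$. At time $kT$, $k\ge1$, node $i$ sends
\begin{equation}\label{send}
Q_i\big(2^kO_{i,\lambda}x_\lambda(kT)\big).
\end{equation}
This has rate at most $(R_i+\varepsilon)(\re\lambda+\varepsilon)$.

By Step 1, after a finite time all nodes hold $\xi_0\in X_\lambda$ with $|\xi_0-x_\lambda(0)|_\lambda\le1$. They then process the stored and the incoming symbols in order. Suppose that $|\xi_{k-1}-x_\lambda((k-1)T)|_\lambda\le2^{-(k-1)}$. Choose $\xi_k\in X_\lambda$ that reproduces all the symbols \eqref{send} and satisfies
\begin{equation}\label{decode}
|\xi_k-e^{AT}\xi_{k-1}|_\lambda\le2^{-k}\rho/2 .
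\end{equation}
Such a point exists, since $x_\lambda(kT)$ is one. It follows that $2^k|\xi_k-x_\lambda(kT)|_\lambda\le\rho$, and the code property improves this bound to $1$. By induction, the estimate $Ke^{A(t-kT)}\xi_k$ of $Kx_\lambda(t)$ has error $O(2^{-k})$ on $[kT,(k+1)T)$.

Running all streams together gives a one-way estimator that achieves omniscience. Its rate vector is at most the sum of the rate vectors of the streams. Letting $\varepsilon\to0$ and taking the closure proves the claim.
\end{pf}

Theorems~\ref{thm:nec} and~\ref{thm:suf} combine to give the main result.

\begin{thm}\label{thm:main}
Let system \eqref{sys} be jointly partially detectable and satisfy Assumption~\ref{ass}, and let every $\lambda\in\sigma_+$ be a semisimple eigenvalue of $A$. Then, for almost every $G$, the system with sensor matrices $C_i+G_i\cO_K$ has
\[
\cR^G=\cR_1^G=\sum_{\lambda\in\sigma_+}(\re\lambda)\,\cP_\lambda .
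\]
For every $G$, the region $\cR^G$ is contained in this polyhedron.
\end{thm}

\begin{pf}
Assumption~\ref{ass} and $\cP$ do not depend on $G$. So $\cR_1^G\subseteq\cR^G\subseteq\cP$ for all $G$ by Theorem~\ref{thm:nec}, and $\cP\subseteq\cR_1^G$ for almost all $G$ by Theorem~\ref{thm:suf}.
\end{pf}

Under these hypotheses and for almost every $G$, the nodes thus gain no rate by listening before they send, by coding different eigenvalues jointly, or by using their own measurements when they decode. Algorithm~\ref{alg} collects the design steps.

\begin{algorithm}[ht]
\caption{Construction of a one-way estimator under the hypotheses of Theorem~\ref{thm:suf}, for almost every $G$}\label{alg}
\begin{enumerate}
\item Compute $\sigma_+$, $r_\lambda$ and $\Lambda_\lambda$. Write the desired point of $\cP$ as $\sum_\lambda(\re\lambda)R^\lambda$ with $R^\lambda\in\cP_\lambda$.
\item Let every node send $\cO_ix(0)$ at a small rate.
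\item If $\dim\Lambda_\lambda=r_\lambda$, send the numbers in Step 2 of the proof of Theorem~\ref{thm:suf}.
\item Otherwise, choose nested subspaces for $R^\lambda$ and the sets $\Omega,\Omega'$. Form the quantizers \eqref{quant} for large $N$, and rescale them to a $\rho$-code.
\item Send \eqref{send}, decode by \eqref{decode}, and add the estimates of the modes.
\end{enumerate}
\end{algorithm}

\section{Illustrative examples}\label{sec:ex}

\begin{exmp}\label{ex:cut}
This example shows that cut conditions can be far from sufficient. Let $l=2s$ with $s\ge2$. For every set $J$ of $s$ nodes, each node $i\in J$ measures a scalar $y_{i,J}$. The state space consists of all $(z,(y_{i,J}))$ with $\sum_{i\in J}y_{i,J}=z$ for every $J$, and $A$ is the identity. The system is jointly partially detectable, $r_1=1$, and the second alternative of Assumption~\ref{ass} holds.

The cut conditions ask a set of nodes for total rate one if the remaining nodes cannot observe $z$. Any $s$ nodes observe $z$. So $R_i=1/(s+1)$ satisfies all cut conditions, with a total below $2$.

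An element of $\Lambda_1$ has one free coordinate $\alpha_J$ for each $J$, and its $i$th block consists of the coordinates with $i\in J$. A subspace $E$ projects bijectively onto some set of $\dim E$ coordinates, and each of these belongs to $s$ nodes. Hence $\sum_i\dim E_i\ge s\dim E$. By Theorem~\ref{thm:nec}, every estimator that achieves omniscience has total rate at least $s=l/2$. This value is approached when the nodes of one set $J$ send the digits of $y_{i,J}(0)$. The ratio to the cut bound exceeds $l/4$. The same holds for almost every $G$, since each sum $\sum_{i\in J}y_{i,J}$ then remains a nonzero multiple of $z$.
\end{exmp}

\begin{exmp}
Let \eqref{sys} be jointly partially detectable, with $p_i=p$ for all $i$. Suppose that, for each $\lambda\in\sigma_+$, there is $1\le k_\lambda<l$ such that any $k_\lambda$ of the maps $O_{i,\lambda}$ together map $V_\lambda$ bijectively onto $\R^{k_\lambda\nu_\lambda p}$. Then Assumption~\ref{ass} holds, and no nonzero element of $\Lambda_\lambda$ is supported on $k_\lambda$ nodes. So $\dim E\le\sum_{i\notin J}\dim E_i$ whenever $|J|=k_\lambda$. Averaging over $J$ gives $\sum_i\dim E_i\ge\frac l{l-k_\lambda}\dim E$, with equality for $E=0$ and $E=\Lambda_\lambda$. Therefore
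\[
\min_{R\in\cP}\sum_iR_i=\sum_{\lambda\in\sigma_+}(\re\lambda)\,r_\lambda\,\frac l{l-k_\lambda}.
\]
For instance, let $A$ be the identity on $\R^{50}$, let $z$ be scalar, and take $100$ scalar sensors in general position. For almost every $G$, the least total rate is $100/51<2$. Estimating the full state at any one node requires a total rate of at least $49$.
\end{exmp}

\begin{exmp}
In the smallest case the code is explicit; it is a real analogue of the repair schemes in~\cite{ct}. Let $A$ be the identity on $\R^2$, and let
\[
y_1=x_1,\qquad y_2=x_1+x_2,\qquad y_3=x_1+\vartheta x_2,\qquad z=x_2 .
\]
Then $\Lambda_1=\{\alpha:\alpha_1+\alpha_2+\alpha_3=0\}$. The vertices of $\cP$ are the permutations of $(1,1,0)$ and the point $(\frac12,\frac12,\frac12)$.

Let $\vartheta$ be irrational. Take a reduced fraction $a/q$ with $q$ large and $|\vartheta-a/q|<q^{-2}$, and fix an integer $b\ge4(1+|\vartheta|)$. Each node uses $Q(y)=\lfloor bq\{y\}\rfloor$. If two states give the same symbols, the difference $\zeta$ of their functionals satisfies $\|\zeta\|<2/(bq)$ and $\|\vartheta\zeta\|<2/(bq)$. The integer $k$ nearest to $\zeta$ then has $\|k\vartheta\|<1/(2q)$, which forces $k=0$ or $|k|>q/2$. So $|\zeta|<1/(2q)$ or $|\zeta|>(q-1)/2$. After rescaling, this is a $q(q-1)$-code with alphabets of size $bq$. Hence $(\frac12,\frac12,\frac12)\in\cR_1$.

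For $\vartheta=0$, nodes $1$ and $3$ have the same measurement. Then \eqref{prot} and Lemma~\ref{lem:acc} with $W=\cC_1$ give $R_2\ge1$. Thus ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:main}.
\end{exmp}

\section{Conclusion}\label{sec:con}

Joint partial detectability decides whether a network can estimate a functional of the state, and the polyhedron $\cP$ describes the communication that this requires. Under Assumption~\ref{ass}, it is an outer bound for every system and every communication graph. For jointly partially detectable systems on a broadcast channel, it is the exact rate region if the eigenvalues in $\sigma_+$ are semisimple, for almost every choice of the sensors with a prescribed restriction to $\ker\cO_K$. We have not determined the exact region for growing Jordan blocks, for the exceptional sensor matrices, or for networks in which symbols must be relayed. The construction also gives no bound on the sampling period, and disturbances have not been treated.

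\end{document}
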